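# Relaxed Regret in Safe Linear Bandits: Bounded on Every Convex Domain when the Constraints Bind, with the Exact Constant on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a safe linear bandit, the $\epsilon$-relaxed regret charges each round for any shortfall from the optimal safe reward and for any constraint violation beyond $\epsilon$. Chen, Gangrade and Saligrama bounded it by $O((d\log T)^2(1/\Xi+1/\epsilon))$ on non-degenerate polytopes with gap $\Xi$. We improve this theorem in two ways.

First, whenever the unknown constraints lower the optimal value, the *expected* relaxed regret can be bounded uniformly in $T$ on *every* compact convex domain. No gap, uniqueness, non-degeneracy or Slater condition is needed. The bound is $\tilde O(d^2/\kappa)$ for a margin $\kappa$ read off the value function, and it is minimax optimal up to logarithmic factors.

Second, for Gaussian noise we determine the optimal asymptotic relaxed regret of every polytopal instance. It is $(c_\epsilon+o(1))\log T$, where $c_\epsilon$ is the value of an explicit design problem. When the optimum is unique, $c_\epsilon\le 2d/\Xi$ for every $\epsilon$.

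## 1 Introduction

A learner in a linear bandit problem repeatedly picks an action $x_t$ from a known set $\mathcal K\subset\mathbb R^d$ and sees a noisy value of an unknown linear reward. In the safe version, actions should also satisfy unknown linear constraints, which are observed in the same noisy way. Safety is assessed round by round, so a cautious action does not pay for a dangerous one.

**Tolerances.** Safety limits usually come with a tolerance. A component is built to carry slightly more than its rated load, and a side-effect score is meaningful only to some precision. Chen, Gangrade and Saligrama [CGS22] model this with the relaxed regret $\mathrm{Regret}^\epsilon_T$, which forgives violations up to $\epsilon$ and forgives no loss of reward.

**Prior Works.** The doubly optimistic method DOSLB of [CGS22] has unrelaxed regret $\tilde O(d\sqrt T)$ on convex domains. Their main instance-dependent result, Theorem 5.17, states that on non-degenerate polytopes, with high probability,
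$$\mathrm{Regret}^\epsilon_T=O\big((d\log T)^2(1/\Xi+1/\epsilon)\big).\tag{1}$$
The later version [GCS24] refines the gap and separates efficacy from safety. Its instance-dependent bounds are still of order $\log^2T$ and still require a polytope. For curved domains, the bounds we know of grow as $\sqrt T$ [GCS24; GS25]. See §A for further discussion.

**Our Results.** Call an instance *binding* if its unknown constraints lower the optimal value.

- On every binding instance over a convex domain, our algorithm has expected relaxed regret $\tilde O(d^2/\kappa)$ over an infinite horizon (Corollary 4.2). This is optimal up to logarithmic factors (Theorem 4.4).
- Without knowing $\epsilon$, it has bounded expected relaxed regret on such instances for all $\epsilon>0$ at once (Corollary 4.3). This version keeps the $\tilde O(d\sqrt T)$ guarantee. It also keeps (1), up to an additive term free of $d$ and $T$ (Theorem 5.4).
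- On polytopes we find the exact coefficient of $\log T$ at every instance (Theorem 5.5). Compared with (1), the leading term is smaller by a factor $d\log T$ and has no $1/\epsilon$.

**Technical Novelty.** If the constraints bind, spending part of the tolerance yields a reward strictly above the safe optimum. A whole region of actions then has zero loss, and the learner can explore there at no cost. The difficulty is that the region is defined by the unknown optimal value, which need not be Lipschitz in the constraint levels. We certify the region by comparing two doubly optimistic programs. We then show that exploring inside it renews the certificate faster than the confidence radius grows.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_V=\sqrt{x^\top Vx}$.

**Setting.** The learner knows a compact convex domain $\mathcal K\subset\mathbb R^d$ and levels $\alpha^1,\dots,\alpha^U$. The vectors $\theta,a^1,\dots,a^U$ are unknown. For $\eta\ge0$ define
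$$f(x)=\max_{i\le U}(\langle a^i,x\rangle-\alpha^i),\qquad v(\eta)=\max\{\langle\theta,x\rangle:x\in\mathcal K,\ f(x)\le\eta\},\qquad v^*=v(0).$$

**Play.** In round $t$ the learner picks $x_t\in\mathcal K$. It observes $\langle\theta,x_t\rangle$ and every $\langle a^i,x_t\rangle$, each with additive noise.

**Regret.** Let
$$\ell_\epsilon(x)=\max\{0,\ v^*-\langle\theta,x\rangle,\ f(x)-\epsilon\},\qquad \mathrm{Regret}^\epsilon_T=\sum_{t\le T}\ell_\epsilon(x_t).$$
The unrelaxed regret is $\mathrm{Regret}_T=\mathrm{Regret}^0_T$. The efficacy regret is $\mathrm{Eff}_T=\sum_{t\le T}(v^*-\langle\theta,x_t\rangle)_+$.

**Assumptions.**

- **Assumption 2.1.** $\mathcal K$ lies in the unit ball, and some $x\in\mathcal K$ has $f(x)\le0$.
- **Assumption 2.2.** $\|\theta\|\le1$ and $\|a^i\|\le1$ for all $i$.
- **Assumption 2.3.** Each noise coordinate is centred and 1-sub-Gaussian, given the past and $x_t$.

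These give $\ell_\epsilon\le2$. Our bounds use the following quantity in place of a gap.

**Definition 2.4.** An instance is *binding* if $v^*<\max_{\mathcal K}\langle\theta,x\rangle$. Its *margin* $\kappa(\eta)$ is the unique $k\in[0,\eta]$ with $v(k)+k=v(\eta)$.

Thus a tolerance $\eta$ gains enough reward to cover an error of $\kappa(\eta)$ in both the constraints and the objective.

**Lemma 2.5.** The margin is well defined and non-decreasing. Moreover:

1. For $\eta>0$, $\kappa(\eta)>0$ if and only if the instance is binding.
2. $\kappa(\lambda\eta)\ge\lambda\kappa(\eta)$ for $\lambda\in[0,1]$.
3. Let $H=\max_{\mathcal K}\langle\theta,x\rangle-v^*$. If the unknown constraints have a Lagrange multiplier of $\ell_1$-norm $P$, then $\kappa(\eta)\ge\eta H/(2+2P)$ for $\eta\le2$.

## 3 Method: Double Optimism with Free Exploration

### 3.1 Confidence Sets

Let $V_t=I+\sum_{s<t}x_sx_s^\top$. Let $\hat\theta_t,\hat a^i_t$ be the ridge estimates with regulariser 1, and let $\hat f_t$ be $f$ with $\hat a^i_t$ in place of $a^i$. For $\delta\in(0,1]$ put
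$$b_t=2\sqrt{(d+16)\log(t+1)+2\log\tfrac{U+1}{\delta}},\qquad w_t(x)=b_t\|x\|_{V_t^{-1}},\qquad\Lambda_t=2d\,b_t^2\log(t+1).$$
We call $w_t(x)$ the *width* of $x$. Let $E_t$ be the event that $|\langle\hat\theta_t-\theta,x\rangle|\le w_t(x)$ and $|\langle\hat a^i_t-a^i,x\rangle|\le w_t(x)$ for all $i$ and $x$. The next lemma follows from [APS11].

**Lemma 3.1.** For every $t$, $\mathbb P(E_t^c)\le\delta(t+1)^{-8}$ and $\sum_{s\le t}w_s(x_s)^2\le\Lambda_t$.

### 3.2 The DOFE Algorithm

For $\eta\ge0$ define
$$u_t(\eta)=\max\{\langle\hat\theta_t,x\rangle+w_t(x):x\in\mathcal K,\ \hat f_t(x)-w_t(x)\le\eta\}.\tag{2}$$
Let $y_t(\eta)$ be a maximiser of largest Euclidean norm. At $\eta=0$ this is the selection rule of DOSLB.

**Algorithm 1 (Double Optimism with Free Exploration, DOFE).** The inputs are $\delta$ and a positive non-increasing sequence $(\eta_t)$. In round $t$:

1. Compute $p_t=y_t(0)$, $q_t=y_t(\eta_t)$ and $g_t=u_t(\eta_t)-u_t(0)$.
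2. Declare the round *free* if $\max\{w_t(p_t),w_t(q_t)\}<g_t/8$ and $w_t(q_t)<\eta_t/8$.
3. If the round is free, play a widest point of
$$Z_t=\{x\in\mathcal K:\ \langle\hat\theta_t,x\rangle-w_t(x)\ge u_t(0),\ \ \hat f_t(x)+w_t(x)\le2\eta_t\}.$$
4. Otherwise play the wider of $p_t$ and $q_t$.

In a free round $q_t\in Z_t$, so step 3 is well defined. If (2) is infeasible at $\eta=0$, the round is not free and any action is played. This does not happen on $E_t$.

## 4 Regret Bounds for General Convex Domains

Let $\tau$ be the least positive integer such that
$$t\,\kappa(\eta_t)^2\ge80000\,\Lambda_t\quad\text{for all }t>\tau,$$
with $\tau=\infty$ if there is none. Put $N=\min(T,\tau)$. The algorithm knows neither $\kappa$ nor $\tau$.

**Theorem 4.1.** Under Assumptions 2.1–2.3, with probability at least $1-\delta$, DOFE satisfies for all $T$ and all $\epsilon\ge0$
$$\mathrm{Eff}_T\le B_T,\qquad \mathrm{Regret}^\epsilon_T\le B_T+\sum_{t\le T}(2\eta_t-\epsilon)_+,\qquad\text{where }B_T=\min\Big\{2\sqrt{N\Lambda_N},\ \frac{20\Lambda_N}{\kappa(\eta_N)}\Big\}.$$
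The same bounds hold in expectation after adding 1.

The proof (§C.1) shows that one narrow action in the window $[t/2,t]$ forces round $t$ to be free. After time $\tau$ every window contains such an action. Only the confidence events within the window are used, so the algorithm recovers from earlier failures. This recovery gives the bound in expectation.

**Corollary 4.2 (known tolerance).** Let $\epsilon\in(0,1]$ and $\eta_t=\epsilon/5$. On a binding instance, put $\kappa=\kappa(\epsilon)$, $\iota=\log(e(U+1)/\delta)$ and $L=\log(2d\iota/\kappa)$. Then
$$\sup_T\mathbb E\,\mathrm{Regret}^\epsilon_T\le1+\frac{100\Lambda_\tau}{\kappa}=O\Big(\frac{dL(dL+\iota)}{\kappa}\Big).$$
The expected total number of rounds with $f(x_t)>\epsilon$ is at most $1+7\Lambda_\tau/\epsilon^2$.

For example, let $\mathcal K$ be a ball, with $H=\Omega(1)$ and $P=O(1)$. The relaxed regret is then $\tilde O(d^2/\epsilon)$ for all time, whereas the earlier guarantee is $\tilde O(d\sqrt T)$.

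**Corollary 4.3 (unknown tolerance).** Let $\eta_t=\log^2(t+55)/\sqrt{t+55}$. On every instance,
$$\mathbb E\,\mathrm{Regret}_T\le1+2\sqrt{T\Lambda_T}+4\sqrt T\log^2(T+55)=\tilde O(d\sqrt T).$$
On every binding instance, $\sup_T\mathbb E\,\mathrm{Eff}_T<\infty$, and $\sup_T\mathbb E\,\mathrm{Regret}^\epsilon_T<\infty$ for every $\epsilon>0$.

**Lower Bound.** The dependence on $d$ and $\kappa$ cannot be improved beyond logarithmic factors.

**Theorem 4.4.** Let $d\ge2$, $T\ge d^2$, $\epsilon\in(0,1/2]$ and $0\le k\le\min(\epsilon/3,1/84)$. There is a convex domain on which every policy has an instance, with $U=1$, standard Gaussian noise and $\kappa(\epsilon)=k$, such that
$$\mathbb E\,\mathrm{Regret}^\epsilon_T\ge c\min\{d\sqrt T,\ d^2/k\}.$$
Here $c>0$ is an absolute constant.

The case $k=0$ shows that the binding condition cannot be dropped. The constants in Corollary 4.3 can be superpolynomial in the inverse margin. This is unavoidable for a policy that keeps $\mathrm{Regret}_T=\tilde O(\sqrt T)$ (§D.1).

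## 5 Optimal Logarithmic Regret for Polytopal Domains

Now let $\mathcal K$ be a polytope with more than one point. Restricting to its span, we assume that it spans $\mathbb R^d$. We also write its defining inequalities as $\langle a^j,x\rangle\le\alpha^j$, and call them the known constraints.

### 5.1 Gaps and the Structural Behaviour of DOFE

**Definition 5.1.** Suppose the safe optimum $x^*$ is unique. The *gap* is
$$\Gamma=\min\{\ell_0(x):x\in\mathcal K,\ \langle a^j,x\rangle\ge\alpha^j\text{ for some known or unknown constraint }j\text{ slack at }x^*\}.$$
We call $x^*$ *non-degenerate* if exactly $d$ constraints are tight there.

Compactness gives $\Gamma>0$. In §C.2.1 we check that $\Gamma\ge\Xi$, where $\Xi$ is the gap in (1). The next lemma is a version of Lemmas 5.8, 5.14 and 5.16 of [CGS22] for shifted levels.

**Lemma 5.2.** Let $x^*$ be unique and non-degenerate. On $E_t$, if $y=y_t(\eta)$ satisfies $\eta+2w_t(y)<\Gamma$, then $\langle\theta,y\rangle\ge v^*$.

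### 5.2 The Cost of Information

For a non-binding instance, let $F$ be the face of $\mathcal K$ on which $\langle\theta,x\rangle=v^*$. Write $h\perp F$ if $\langle h,x\rangle=0$ for all $x\in F$. Define $D(x)\ge0$ by
$$D(x)^2=(v^*-\langle\theta,x\rangle)^2+\sum_{i\le U}(\langle a^i,x\rangle-\alpha^i)_+^2.$$
This is the squared change in mean feedback needed to make $x$ safe and as rewarding as the optimum. A *design* is a finitely supported non-negative measure $\mu$ on $\mathcal K$, and $Q_\mu=\sum_x\mu(x)xx^\top$.

**Definition 5.3.** For a non-binding instance, a design is *admissible* if
$$2\langle h,x\rangle^2\le D(x)^2\,h^\top Q_\mu h\qquad\text{for all }x\in\mathcal K\text{ and all }h\perp F.\tag{3}$$
Let $c_\epsilon$ be the infimum of $\sum_x\mu(x)\ell_\epsilon(x)$ over admissible designs. For a binding instance, let $c_\epsilon=0$.

### 5.3 Results

DOFE retains (1), whether or not the instance is binding.

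**Theorem 5.4.** Let $x^*$ be unique and non-degenerate, and use the schedule of Corollary 4.3. With probability at least $1-\delta$, for all $T$ and $\epsilon\in(0,1]$,
$$\mathrm{Regret}^\epsilon_T\le\frac{16\Lambda_N+O(\log^4(e/\gamma))}{\gamma},\qquad\gamma=\min(\epsilon,\Gamma).$$
The same bound holds in expectation.

For the exact asymptotics, fix $\mathcal K$, the levels and $\epsilon\in(0,1]$. Let all noise coordinates be independent standard Gaussians. We consider all feasible instances, without Assumption 2.2. Policies may depend on $T$ and $\epsilon$. A policy is *consistent* if $\mathbb E\,\mathrm{Regret}^\epsilon_T=o(T^p)$ for every $p>0$ on every instance.

**Theorem 5.5.**

(a) There is a policy such that, on every instance,
$$\lim_{T\to\infty}\frac{\mathbb E\,\mathrm{Regret}^\epsilon_T}{\log T}=c_\epsilon.$$
On every binding instance it also has $\sup_T\mathbb E\,\mathrm{Regret}^\epsilon_T<\infty$.

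(b) Every consistent policy has $\liminf_T\mathbb E\,\mathrm{Regret}^\epsilon_T/\log T\ge c_\epsilon$ on every instance.

Neither uniqueness nor non-degeneracy is assumed.

**Proposition 5.6.** The constant $c_\epsilon$ is bounded uniformly in $\epsilon$. It is positive exactly when the instance is non-binding and $F$ does not span $\mathbb R^d$. If $x^*$ is unique, then $c_\epsilon\le2d/\Gamma$.

**Example.** Let $\mathcal K$ be the probability simplex, let $\theta=\Gamma e_1$, and let the unknown constraints be slack everywhere. Taking $x=h=e_j$ in (3) gives $\sum_z\mu(z)z_j\ge2/\Gamma^2$ for each $j>1$. Hence $c_\epsilon\ge2(d-1)/\Gamma$, and the last bound is nearly attained.

**Remarks.** The $\Omega(\log T/\Xi)$ lower bound of [CGS22, Theorem 5.18] is therefore a feature of non-binding instances only. For instance, their running Example 5.6 is binding, so bounded expected relaxed regret is attainable there.

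## 6 Discussion

Whether the constraints bind matters more for relaxed regret than whether the domain is a polytope. If they bind, exploration eventually costs nothing on any convex domain. If they do not, the cost on polytopes is given by (3).

Three limitations remain. Like DOSLB, our methods solve non-convex programs, and we make no claim of computational efficiency. Corollary 4.2 and Theorem 4.4 differ by logarithmic factors. Finally, the policy of Theorem 5.5 is designed for asymptotics at a fixed instance, and we prove the worst-case $\tilde O(d\sqrt T)$ bound only for DOFE.

## A Related Work in More Detail

*Constrained bandits.* Double optimism appears in [AD14] for aggregate constraints. The round-wise model, the relaxed regret and the analysis through tight constraints come from [CGS22; GCS24], the closest works to ours. Gangrade and Saligrama [GS25] give efficient sampling methods with $\tilde O(\sqrt{d^3T})$ bounds. Ben Yahmed [Ben26] obtains $O(\log T/\Delta^*)$ regret and $\tilde O(\sqrt T)$ aggregate violation for contextual problems whose policy program is non-degenerate with gap $\Delta^*$. Das, Azize and Basu [DAB26] study pure exploration. The methods of [AAT19; MAAT21] avoid all violations but need a known safe action.

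*Bounded regret.* Bounded expected regret is known when the learner is given the optimal value and a gap [BPR13], or a satisficing threshold [MHO23; FMZ24]. Our margin plays a role like the exceeding gap of [FMZ24], but our threshold $v^*$ must be learned. Lenient regret [MM21] forgives small losses of reward, which relaxed regret does not. The idea that zero-loss actions can supply all the required information appears in [HLS20]. Horizon-free bounds at a fixed confidence level are known for unconstrained linear bandits [HZG21], but they do not give bounded expected regret.

*Exact constants.* Definition 5.3 is a program of Graves–Lai type [GL97]. The pilot, design and test structure of §C.2.3 follows [LS17], as does the change of measure in §D.2. The new issues here are a continuum of actions with arbitrarily small losses, unknown feasibility, and ties.

## B Preliminaries

### B.1 Proof of Lemma 2.5

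The function $v$ is concave and non-decreasing. It is continuous at 0 by compactness. So $k\mapsto v(k)+k$ is continuous and strictly increasing, and $\kappa$ is well defined and non-decreasing.

For (1), $\kappa(\eta)>0$ means $v(\eta)>v(0)$. By concavity this holds exactly when $v$ is non-constant.

For (2), take $\lambda,\eta>0$ and $k=\kappa(\eta)<\eta$. The chord of $v$ over $[\lambda k,\lambda\eta]$ is at least as steep as the chord over $[k,\eta]$. Hence $v(\lambda\eta)-v(\lambda k)\ge\lambda k$.

For (3), $f\le2$ on $\mathcal K$, so $v(2)=v^*+H$. Therefore $v^*+\eta H/2\le v(\eta)=v(k)+k\le v^*+(1+P)k$. ∎

### B.2 Proof of Lemma 3.1

By [APS11, Theorem 2], with probability at least $1-\delta'$,
$$\|\hat\theta_t-\theta\|_{V_t}\le\sqrt{2\log(1/\delta')+\log\det V_t}+\|\theta\|,$$
and likewise for each $a^i$. Take $\delta'=\delta(t+1)^{-8}/(U+1)$ and use $\log\det V_t\le d\log(t+1)$. The right side is at most $b_t/2+\|\theta\|\le b_t$. A union bound and Cauchy–Schwarz give the first claim.

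The second follows from $\sum_{s\le t}\|x_s\|^2_{V_s^{-1}}\le2d\log(t+1)$ [APS11, Lemma 11]. ∎

Since $b_t\to\infty$, the first claim holds for all large $t$ even without Assumption 2.2.

### B.3 Distance to the Optimal Face

Consider a non-binding polytopal instance with $F\ne\mathcal K$. Let $\Delta>0$ be the least value of $v^*-\langle\theta,e\rangle$ over vertices $e\notin F$. Let $\Pi$ be the orthogonal projection onto $F^\perp$.

Write $x\in\mathcal K$ as a mixture of vertices, with total weight $\lambda$ outside $F$. Then, for some $x^\circ\in F$,
$$v^*-\langle\theta,x\rangle\ge\lambda\Delta,\qquad\|x-x^\circ\|\le2\lambda,\qquad\|\Pi x\|\le\lambda.\tag{4}$$
In particular, $\|\Pi x\|\le D(x)/\Delta$ and $\|\Pi x\|^2\le\ell_\epsilon(x)/\Delta$.

## C Proofs of Upper Bounds

### C.1 Proofs for §4

The three lemmas below do not use Assumption 2.2.

On $E_t$, every $x\in\mathcal K$ with $f(x)\le\eta$ is feasible in (2). So $y=y_t(\eta)$ satisfies
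$$v(\eta)\le u_t(\eta)\le\langle\theta,y\rangle+2w_t(y),\qquad f(y)\le\eta+2w_t(y).\tag{5}$$
Taking $\eta=0$ gives
$$u_t(0)\le v(2w_t(p_t))+2w_t(p_t).\tag{6}$$
With $m=g_t+2w_t(p_t)$, we get $v(\eta_t)\le u_t(0)+g_t\le v(m)+m$. Hence
$$\kappa(\eta_t)\le g_t+2w_t(p_t).\tag{7}$$

**Lemma C.1.** Suppose $E_t$ holds.

(a) If round $t$ is free, then $\langle\theta,x_t\rangle\ge v^*$, $f(x_t)\le2\eta_t$ and $g_t\ge0.8\,\kappa(\eta_t)$.

(b) Otherwise, $\ell_{\eta_t}(x_t)\le2w_t(x_t)$ and $w_t(x_t)\ge\kappa(\eta_t)/10$.

*Proof.* (a) The first two claims follow from $x_t\in Z_t$ and $u_t(0)\ge v^*$. The third follows from (7) and $w_t(p_t)<g_t/8$.

(b) The loss bound follows from (5). Since $x_t$ is the wider candidate, either $w_t(x_t)\ge\eta_t/8\ge\kappa(\eta_t)/8$, or $w_t(x_t)\ge g_t/8$. In the second case (7) gives $\kappa(\eta_t)\le10w_t(x_t)$. ∎

The next lemma extends a width bound on $Z_s$ to the whole domain.

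**Lemma C.2.** Suppose $E_s$ holds, round $s$ is free, and $W:=w_s(x_s)\le\min(g_s,\eta_s)/8$. Then for all $x\in\mathcal K$,
$$w_s(x)\le W\max\Big\{1,\ \frac{4(u_s(\eta_s)-\langle\theta,x\rangle)}{g_s},\ \frac{4(f(x)-\eta_s)}{\eta_s}\Big\}.$$

*Proof.* Drop the index $s$. All points of $Z$, including $q$, have width at most $W$. So assume $x\notin Z$.

Let $z=(1-\lambda)q+\lambda x$ be the last point of $Z$ on the segment from $q$ to $x$. Since $w$ is a norm, $\lambda w(x)\le w(z)+w(q)\le2W$. One of the two inequalities defining $Z$ is tight at $z$.

If the reward inequality is tight, then by (5),
$$u(0)+2W\ge\langle\theta,z\rangle\ge u(\eta)-2W-\lambda(u(\eta)-\langle\theta,x\rangle).$$
Thus $\lambda(u(\eta)-\langle\theta,x\rangle)\ge g-4W\ge g/2$.

If the safety inequality is tight, then by (5) and convexity of $f$,
$$2\eta-2W\le f(z)\le\eta+2W+\lambda(f(x)-\eta).$$
Thus $\lambda(f(x)-\eta)\ge\eta/2$.

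In both cases $\lambda>0$, and $w(x)\le2W/\lambda$ gives the claim. ∎

**Lemma C.3.** Let $s\le t\le2s$ and $k=\kappa(\eta_t)>0$. If $E_s$ and $E_t$ hold and $w_s(x_s)\le k/200$, then round $t$ is free.

*Proof.* Write $W=w_s(x_s)$. We have $k\le\kappa(\eta_s)\le\eta_s$. By Lemma C.1, round $s$ is free and $g_s\ge0.8k$. Hence
$$W/g_s\le1/160,\qquad W/\eta_s\le1/200,$$
and Lemma C.2 applies.

*Step 1: comparing values at the two times.* By (5) and the freeness of round $s$,
$$u_s(\eta_s)-\langle\theta,p_s\rangle\le g_s+2w_s(p_s)\le\tfrac54g_s,\qquad f(p_s)\le2w_s(p_s).$$
Lemma C.2 gives $w_s(p_s)\le\max\{5W,w_s(p_s)/25\}$. So $2w_s(p_s)\le10W\le k$. By (6),
$$u_s(0)\le v(k)+k=v(\eta_t)\le u_t(\eta_t).$$
Consequently,
$$u_s(\eta_s)-u_t(\eta_t)\le g_s,\qquad u_s(\eta_s)-u_t(0)\le g_s+g_t.\tag{8}$$

*Step 2: bounding the new candidates.* Since $V_t\succeq V_s$ and $b_t\le2b_s$, we have $w_t\le2w_s$. Let $\eta'\in\{0,\eta_t\}$, $y=y_t(\eta')$ and $\rho=w_t(y)$. Let $G\ge0$ be an upper bound on $u_s(\eta_s)-u_t(\eta')$.

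By (5) at time $t$, we have $u_s(\eta_s)-\langle\theta,y\rangle\le G+2\rho$ and $f(y)-\eta_s\le2\rho$. Lemma C.2 yields
$$\rho\le\max\Big\{2W,\ \frac{8WG}{g_s}+0.1\rho,\ 0.08\rho\Big\},\qquad\text{so}\qquad\rho\le\max\Big\{2W,\frac{9WG}{g_s}\Big\}.$$
Together with (8), this gives
$$w_t(q_t)\le0.045k,\qquad w_t(p_t)\le0.045k+0.057g_t.$$

*Step 3: passing the test.* By (7), $k\le1.114g_t+0.09k$. So $k\le1.25g_t$, and in particular $g_t>0$. Both widths are then at most $0.114g_t<g_t/8$. Also $w_t(q_t)\le0.045\eta_t<\eta_t/8$. ∎

**Proof of Theorem 4.1.** Call round $t$ *good* if $E_s$ holds for all integers $s\in[t/2,t]$. Each $s$ lies in $s+1$ such windows. So the expected number of rounds that are not good is at most
$$\delta\sum_{s\ge1}(s+1)^{-7}\le\delta/100.$$
These rounds contribute less than 1 to the expected regret. With probability at least $1-\delta$ there are none.

The window of $t$ has at least $t/2$ rounds. By Lemma 3.1, one of them has $w_s(x_s)^2\le2\Lambda_t/t$. For $t>\tau$ this is at most $(\kappa(\eta_t)/200)^2$. By Lemma C.3, every good round after $\tau$ is free.

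Let $\omega_t=w_t(x_t)$ if round $t$ is good and not free, and let $\omega_t=0$ otherwise. Then $\omega_t=0$ for $t>\tau$, and $\sum_{t\le T}\omega_t^2\le\Lambda_N$. By Lemma C.1, good rounds satisfy
$$v^*-\langle\theta,x_t\rangle\le2\omega_t,\qquad\ell_\epsilon(x_t)\le2\omega_t+(2\eta_t-\epsilon)_+.\tag{9}$$
Cauchy–Schwarz gives $\sum_{t\le T}2\omega_t\le2\sqrt{N\Lambda_N}$. Each non-zero $\omega_t$ with $t\le T$ is at least $\kappa(\eta_N)/10$, so also $\sum_{t\le T}2\omega_t\le20\Lambda_N/\kappa(\eta_N)$. ∎

**Proof of Corollary 4.2.** By Lemma 2.5, $\kappa(\epsilon/5)\ge\kappa/5$. Since $\Lambda_t=O(d^2\iota\log^2(t+1))$, we have $\tau=O((d\iota/\kappa)^3)$. Hence $\Lambda_\tau=O(dL(dL+\iota))$, and Theorem 4.1 gives the regret bound.

By Lemma C.1, a good round with $f(x_t)>\epsilon$ has $\omega_t>2\epsilon/5$. There are at most $7\Lambda_\tau/\epsilon^2$ such rounds. ∎

**Proof of Corollary 4.3.** The schedule decreases because $55>e^4$, and $\sum_{t\le T}\eta_t\le2\sqrt T\log^2(T+55)$. This gives the first claim.

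On a binding instance, $\kappa(\eta_t)\ge\eta_t\kappa(\eta_1)/\eta_1$. So $t\kappa(\eta_t)^2=\Omega(\log^4t)$, while $\Lambda_t=O(\log^2t)$. Thus $\tau<\infty$. For each $\epsilon>0$, only finitely many terms $(2\eta_t-\epsilon)_+$ are non-zero. ∎

### C.2 Proofs for §5

#### C.2.1 Structural Properties and the Finite-Time Bound

**Proof of Lemma 5.2.** Choose $\xi$ with $\langle\xi,x\rangle\le w_t(x)$ for all $x$, and with equality at $y$. The polytope
$$\mathcal P=\{x\in\mathcal K:\langle\hat a^i_t-\xi,x\rangle\le\alpha^i+\eta\text{ for all }i\le U\}$$
contains $y$ and lies in the feasible set of (2). So $y$ maximises $\langle\hat\theta_t+\xi,\cdot\rangle$ on $\mathcal P$, and every other maximiser also solves (2). By the tie-breaking rule, $y$ is a vertex of $\mathcal P$. At least $d$ constraints of $\mathcal P$ are therefore tight at $y$.

On $E_t$, each of these constraints satisfies $\langle a^j,y\rangle\ge\alpha^j$. By (5), $\ell_0(y)<\Gamma$, so none of them is slack at $x^*$. They are thus exactly the $d$ constraints tight at $x^*$.

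By linear programming duality, $\theta=\sum_j\pi_ja^j$ over these constraints, with $\pi_j\ge0$. Hence $\langle\theta,y\rangle\ge\sum_j\pi_j\alpha^j=v^*$. ∎

**Proof of Theorem 5.4.** By (9), a good round loses at most $2\eta_t+2\omega_t$. By Lemmas C.1 and 5.2, it loses nothing if $2\eta_t+2\omega_t<\gamma$. Its loss is therefore at most
$$4\eta_t\mathbf 1\{4\eta_t\ge\gamma\}+16\omega_t^2/\gamma.$$
The second terms sum to at most $16\Lambda_N/\gamma$. The first terms vanish after $O(\gamma^{-2}\log^4(e/\gamma))$ rounds, and sum to $O(\gamma^{-1}\log^4(e/\gamma))$. ∎

**Comparison with $\Xi$.** In [CGS22, §5.2], $\Xi$ is the minimum, over suboptimal sets $I$ of $d$ constraints, of the largest of three gaps of $I$. Each gap is a shortfall divided by $1+\|\pi\|_1$. The shortfall is the amount by which a linear program, with equalities from $I$ and known inequalities, misses a target. The vector $\pi$ is the part of an optimal dual solution attached to the unknown equalities. The objective–target pairs are $(\theta,v^*)$, $(-a^k,-\alpha^k)$ and, for $k\in I$, $(a^k,\alpha^k)$.

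Let $x$ and $j$ attain $\Gamma$. Let $x'$ be a vertex maximising $\langle\theta,\cdot\rangle$ over
$$\{z\in\mathcal K:f(z)\le\Gamma,\ \langle a^j,z\rangle=\langle a^j,x\rangle\}.$$
Choose a set $I\ni j$ of $d$ linearly independent constraints of this polytope that are tight at $x'$. It is suboptimal, since $j$ is slack at $x^*$.

The point $x'$ meets the known equalities of $I$ exactly. It meets the unknown equalities, and reaches every target, to within $\Gamma$. By weak duality each shortfall is at most $\Gamma(1+\|\pi\|_1)$. Hence $\Xi\le\Gamma$.

#### C.2.2 Proof of Proposition 5.6

If the instance is binding or $F$ spans $\mathbb R^d$, then $c_\epsilon=0$. Assume neither holds. By (4), any design with $Q_\mu\succeq2\Delta^{-2}I$ is admissible. Since $\ell_\epsilon\le\ell_0$, this bounds $c_\epsilon$ uniformly.

Pick a unit vector $h\perp F$ and $x\in\mathcal K$ with $\langle h,x\rangle\ne0$. By (3) and (4), every admissible design costs at least $\Delta h^\top Q_\mu h\ge2\Delta\langle h,x\rangle^2/D(x)^2>0$.

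Now let $x^*$ be unique, and put $\mathcal N=\{x\in\mathcal K:\ell_0(x)\le\Gamma\}$. We claim that for every $x\in\mathcal K\setminus\{x^*\}$,
$$\bar x:=x^*+\frac{\Gamma}{\ell_0(x)}(x-x^*)\in\mathcal N.$$
If $\ell_0(x)\ge\Gamma$, this follows from convexity. Otherwise, follow the ray $x^*+\lambda(x-x^*)$ to the first $\lambda_1$ at which a constraint slack at $x^*$ becomes tight. Up to $\lambda_1$ the ray stays in $\mathcal K$, and $\ell_0$ is proportional to $\lambda$. At $\lambda_1$ we have $\ell_0\ge\Gamma$. Hence $\lambda_1>1$ and $\lambda_1\ell_0(x)\ge\Gamma$, which proves the claim.

The Kiefer–Wolfowitz theorem [LS20, Theorem 21.1] gives a finitely supported probability measure $\nu$ on $\mathcal N$ with $\langle h,z\rangle^2\le d\,h^\top Q_\nu h$ for all $h$ and all $z\in\mathcal N$. For $h\perp F$ we have $\langle h,x^*\rangle=0$, so
$$2\langle h,x\rangle^2=\frac{2\ell_0(x)^2}{\Gamma^2}\langle h,\bar x\rangle^2\le D(x)^2\,\frac{2d}{\Gamma^2}\,h^\top Q_\nu h.$$
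Thus $(2d/\Gamma^2)\nu$ is admissible. Its cost is at most $2d/\Gamma$. ∎

#### C.2.3 Proof of Theorem 5.5(a)

Let $M$ be the matrix with rows $\theta,a^1,\dots,a^U$. Fix a basis $\mathcal B\subset\mathcal K$ of $\mathbb R^d$, and set
$$n=\log T,\qquad r=n^{-1/5},\qquad\zeta=n^{-1/12},\qquad\sigma=n^{-1/15}.$$
Note that $\sqrt r=o(\zeta)$ and $\zeta=o(\sigma)$. In this subsection $T$ is large, and constants may depend on the instance and on $\epsilon$.

**The policy.** Each stage estimates from its own samples only. Play stops at round $T$.

*Stage 0.* Run DOFE with $\delta=1$ and $\eta_t=\epsilon/5$. Leave this stage at the first round $t\ge\sqrt n$ that is not free.

*Stage 1 (pilot).* Play each point of $\mathcal B$ for $\lceil\sqrt n\rceil$ rounds, and form the least-squares estimate $\tilde M$. Put $\tilde v=\max_{\mathcal K}\langle\tilde\theta,x\rangle$. Define $\tilde f,\tilde D,\tilde\ell_\epsilon$ using $(\tilde M,\tilde v)$ in place of $(M,v^*)$.

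Let $J$ be the set of vertices $e$ with $\langle\tilde\theta,e\rangle\ge\tilde v-2r$. Let $y$ minimise $\tilde f$ on $\operatorname{conv}J$. Put
$$Y=\{(1-\sigma)y+\sigma e:e\in J\},$$
and let $z$ be the average of $Y$. Note that $y\in\operatorname{conv}Y$, so $Y$ and $J$ have the same span.

*Stage 2 (design and test).* Among designs of total mass at most $n$, choose $\tilde\mu$ to minimise $\sum_x\mu(x)(\tilde\ell_\epsilon(x)+2r)$ subject to
$$2\langle h,x\rangle^2\le(\tilde D(x)+2r)^2\,h^\top Q_\mu h\qquad\text{for all }x\in\mathcal K,\ h\perp J.\tag{10}$$
This program is feasible whatever the data, since mass $O(r^{-2})$ on $\mathcal B$ suffices. It depends only on $Q_\mu$, the cost and the mass. By compactness and Carathéodory's theorem, we may take a minimiser with $O(d^2)$ support points.

Play each support point $x$ for $\lceil(1+\sigma)n\tilde\mu(x)\rceil$ rounds, and each point of $Y$ for $\lceil n^3\rceil$ rounds. The Gram matrix $V$ of these actions is invertible. Indeed, a vector in its kernel is orthogonal to $J$, and then to $\mathcal K$ by (10).

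Let $\hat M$ be the least-squares estimate. For a matrix $X$, write $\|X\|_V^2=\operatorname{tr}(XVX^\top)$. Define
$$\mathcal C=\{M':\|M'-\hat M\|_V\le\sqrt{2n}+\sqrt{d(U+1)}\}.$$
*Accept* if every $M'\in\mathcal C$, with reward $\theta'$ and violation function $f'$, satisfies
$$f'(z)\le\epsilon,\qquad\text{and}\qquad\langle\theta',x\rangle\le\min_{p\in Y}\langle\theta',p\rangle+\zeta\ \text{ for all }x\in\mathcal K\text{ with }f'(x)\le0.\tag{11}$$
On acceptance, play $z$ in all remaining rounds.

*Stage 3 (fallback).* On rejection, play each point of $\mathcal B$ for $\lceil n^2\rceil$ rounds, and form least-squares estimates $\check\theta,\check f$. Then commit to a maximiser $\check x$ of $\langle\check\theta,\cdot\rangle$ over $\{x\in\mathcal K:\check f(x)\le\epsilon/2\}$. If this set is empty, commit to any action.

**Analysis.** Given the earlier stages, the Stage 2 design is fixed. So $\|\hat M-M\|_V$ is the norm of a standard Gaussian vector in dimension $d(U+1)$. Gaussian concentration gives
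$$\mathbb P(M\notin\mathcal C)\le e^{-n}=1/T,\qquad\mathbb P(\|\hat M-M\|_V>n^{1/4})\le e^{-\Omega(\sqrt n)}.\tag{12}$$

**Lemma C.4.** If $M\in\mathcal C$ and the test accepts, then $\ell_\epsilon(z)=0$.

*Proof.* By (11), $f(z)\le\epsilon$ and $\min_{p\in Y}\langle\theta,p\rangle\ge v^*-\zeta$.

Suppose the reward is constant on $J$. Then $\langle\theta,z\rangle$ equals the reward of a vertex and is at least $v^*-\zeta$. There are finitely many vertices and $\zeta\to0$, so $\langle\theta,z\rangle\ge v^*$.

Otherwise, the mean reward on $J$ exceeds the minimum on $J$ by at least some $c>0$. This $c$ is uniform over the finitely many possible sets $J$. Then $\langle\theta,z\rangle\ge v^*-\zeta+c\sigma\ge v^*$. ∎

**Lemma C.5.** On any instance, Stage 3 has conditional expected regret $O(n^2)$.

*Proof.* Fix a small $r_0\in(0,\epsilon/4]$. All rows are estimated to within $r_0$, except with probability $e^{-\Omega(n^2)}=o(1/T)$. It suffices to show that then $\ell_\epsilon(\check x)=0$. Clearly $f(\check x)\le\epsilon$.

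If the instance is binding, then $\langle\theta,\check x\rangle\ge v(\epsilon/4)-2r_0\ge v^*$ for small $r_0$.

If it is non-binding, suppose $\check x\notin F$. Take $\lambda>0$ and $x^\circ\in F$ from (4). Since $\check f$ is Lipschitz, $\check f(x^\circ)\le\epsilon/2+C\lambda$ for a constant $C$. A safe optimum $x^*\in F$ has $\check f(x^*)\le\epsilon/4$.

Mix $x^\circ$ with $x^*$, giving $x^*$ the weight $\min(1,4C\lambda/\epsilon)$. This yields $x'\in F$ with $\check f(x')\le\epsilon/2$ and $\|x'-\check x\|\le C'\lambda$, where $C'$ does not depend on $r_0$. For small $r_0$,
$$\langle\check\theta,x'-\check x\rangle\ge\lambda(\Delta-C'r_0)>0.$$
This contradicts the choice of $\check x$. ∎

Let $A$ be the event that $\|(\tilde M-M)x\|\le r$ for all $x\in\mathcal K$. Then $\mathbb P(A^c)\le e^{-\Omega(n^{1/10})}$.

**Lemma C.6.** Let the instance be non-binding. On $A$, Stage 2 exploration costs at most $(c_\epsilon+o(1))n$. If also $\|\hat M-M\|_V\le n^{1/4}$, the test accepts.

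*Proof.* On $A$ we have $|\tilde v-v^*|\le r$, $|\tilde D-D|\le2r$ and $|\tilde\ell_\epsilon-\ell_\epsilon|\le2r$. For large $T$, $J$ is exactly the vertex set of $F$. Since $F$ contains a safe point, $f(y)\le2r$. So on $\operatorname{conv}Y$ the reward is $v^*$ and $f\le2r+O(\sigma)\le\epsilon/2$.

*Cost.* The plays on $Y$ cost nothing. Any fixed admissible $\mu$ satisfies (10), and satisfies the mass bound for large $T$. Therefore
$$\sum\tilde\mu\,\ell_\epsilon\le\sum\tilde\mu\,(\tilde\ell_\epsilon+2r)\le\sum\mu\,(\tilde\ell_\epsilon+2r)\le\sum\mu\,\ell_\epsilon+4r\mu(\mathcal K).$$
Rounding adds $O(1)$. Taking $\mu$ arbitrarily close to optimal proves the first claim.

*Acceptance.* Write $Q=Q_{\tilde\mu}$, so that $Q\preceq nI$ and $V\succeq(1+\sigma)nQ$. Let $\|h\|_V\le1$. Split $h=h_1+h_2$, with $h_1\in\operatorname{span}F$ and $h_2\perp F$.

On $\operatorname{conv}Y$ we have $|\langle h,p\rangle|\le n^{-3/2}$. Hence $|\langle h,e\rangle|\le2n^{-3/2}/\sigma$ for $e\in J$, and $\|h_1\|=O(n^{-3/2}/\sigma)$. It follows that
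$$\|h_2\|_Q\le\|h\|_Q+\|h_1\|_Q\le n^{-1/2}\big((1+\sigma)^{-1/2}+O(n^{-1/2}/\sigma)\big).$$
Apply (10) to $h_2$ and take the supremum over $h$. For every $x\in\mathcal K$,
$$\|x\|_{V^{-1}}\le\frac{D(x)+4r}{\sqrt{2n}}\big((1+\sigma)^{-1/2}+O(n^{-1/2}/\sigma)\big)+O(n^{-3/2}/\sigma).$$
Every $M'\in\mathcal C$ has $\|M'-M\|_V\le\sqrt{2n}\,(1+O(n^{-1/4}))$. Both $n^{-1/4}$ and $n^{-1/2}/\sigma$ are $o(\sigma)$. By Cauchy–Schwarz,
$$\|(M'-M)x\|\le D(x)+5r\ \text{ on }\mathcal K,\qquad\|(M'-M)p\|=O(1/n)\ \text{ on }\operatorname{conv}Y.\tag{13}$$

The second bound gives $f'(z)\le\epsilon$ and $\min_{p\in Y}\langle\theta',p\rangle\ge v^*-O(1/n)$.

Now suppose $f'(x)\le0$ and $\langle\theta',x\rangle=v^*+\chi$ with $\chi>0$. Comparing coordinates gives $\|(M'-M)x\|^2\ge D(x)^2+\chi^2$. By (13), $\chi=O(\sqrt r)=o(\zeta)$, uniformly in $x$ and $M'$. So (11) holds. ∎

**Completing the proof.** By (12) and Lemma C.4, play after acceptance has expected regret $O(1)$. With Lemma C.5, everything after Stage 0 has conditional expected regret $O(n^3)$ on any instance.

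Suppose the instance is binding. The proof of Theorem 4.1 and the last remark of §B.2 show that Stage 0 has expected regret $O(1)$. Once $\sqrt n>\tau$, Stage 0 ends only if some $E_s$ with $s\ge\sqrt n/2$ fails. This has probability $O(n^{-7/2})$. The total expected regret is therefore $O(1)$.

Suppose the instance is non-binding. On $E_t$, (5) gives $g_t\le2w_t(q_t)$, so round $t$ is not free. Stages 0 and 1 thus last $O(\sqrt n)$ rounds in expectation. By Lemma C.6, Stage 2 exploration costs at most $(c_\epsilon+o(1))n+O(n^3)\mathbb P(A^c)$. By Lemma C.6 and (12), the test rejects with probability $e^{-\Omega(n^{1/10})}$, so Stage 3 costs $o(1)$.

Hence $\limsup_T\mathbb E\,\mathrm{Regret}^\epsilon_T/\log T\le c_\epsilon$ on every instance. The policy is therefore consistent, and part (b) gives the limit. ∎

## D Lower Bounds

### D.1 Proof of Theorem 4.4

We use [LS20, Theorem 24.2]. It concerns the linear bandit on the unit ball of $\mathbb R^m$, with standard Gaussian noise and horizon $n\ge m/2$. For every policy, some parameter of squared norm $m^2/(48n)$ gives expected regret at least $m\sqrt n/(16\sqrt3)$.

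Let $m=d-1$ and
$$\mathcal K=\{(z,s)\in\mathbb R^m\times\mathbb R:\|z\|\le\tfrac12,\ |s|\le\tfrac12\}.$$
The unknown constraint is $s\le0$. The reward is $\theta=(\phi,\beta)$ with $\beta=k/(\epsilon-k)\le1/2$. For $\eta\le1/2$ we have $v(\eta)=\|\phi\|/2+\beta\eta$. Hence $\kappa(\epsilon)=\beta\epsilon/(1+\beta)=k$.

For $x=(z,s)$,
$$\tfrac12\|\phi\|-\langle\phi,z\rangle=v^*-\langle\theta,x\rangle+\beta s\le(1+\beta)(\ell_\epsilon(x)+k).\tag{14}$$
Any policy for this problem yields a policy for the unit ball, with action $2z$ and parameter $\phi/2$. This is because the term $\beta s$ and the constraint feedback can be simulated. The left side of (14) is the instantaneous regret of that policy.

Take $n=\min\{T,\lfloor(m/(84k))^2\rfloor\}$, so that $n\ge m^2$. The cited theorem supplies $\phi$ with $\|\phi\|^2\le1/12$, so Assumption 2.2 holds. Summing (14) over $n$ rounds gives
$$\mathbb E\,\mathrm{Regret}^\epsilon_T\ge\frac{m\sqrt n}{24\sqrt3}-kn\ge\frac{m\sqrt n}{84}.\qquad∎$$

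The equality in (14) also shows the cost of keeping the unrelaxed regret small. For every $T\ge d^2$ and $\beta\in(0,1/2]$, some instance of this family has
$$\mathbb E\,\mathrm{Eff}_T+\beta\,\mathbb E\,\mathrm{Regret}_T\ge m\sqrt T/(16\sqrt3).$$
Suppose $\mathbb E\,\mathrm{Regret}_T\le C\sqrt T\log^pT$ on all instances, with $d$ fixed. Taking $\log T$ to be a small multiple of $\beta^{-1/p}$ forces efficacy regret $\exp(\Omega(\beta^{-1/p}))$ as $\beta\to0$.

### D.2 Proof of Theorem 5.5(b)

We may assume that the instance is non-binding and $F^\perp\ne\{0\}$. Let $\mu_T$ be the expected occupation measure of the actions, divided by $\log T$. Put $Q_T=\int(\Pi x)(\Pi x)^\top d\mu_T(x)$.

If the lower limit in the theorem is infinite, there is nothing to prove. Otherwise pass to a subsequence attaining it. By (4), $\operatorname{tr}Q_T\le\Delta^{-1}\int\ell_\epsilon\,d\mu_T$ is bounded. So along a further subsequence $Q_T\to Q$.

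Fix $x\in\mathcal K$, $h\perp F$ with $\langle h,x\rangle=1$, and $\chi>0$. Define an alternative instance by
$$\theta'=\theta+(v^*-\langle\theta,x\rangle+\chi)h,\qquad a'^{\,i}=a^i-(\langle a^i,x\rangle-\alpha^i)_+h.$$
Under this instance, $x$ is safe and has reward $v^*+\chi$, while rewards on $F$ are unchanged.

Every zero of $\ell_\epsilon$ lies in $F$, where the alternative loss $\ell'_\epsilon$ is at least $\chi$. By compactness, $\ell_\epsilon+\ell'_\epsilon\ge c_0$ on $\mathcal K$ for some $c_0>0$.

The Bretagnolle–Huber inequality [LS20, Theorem 14.2] states that $\mathbb P(G)+\mathbb P'(G^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for any event $G$. Apply it to $G=\{\sum_t\ell_\epsilon(x_t)\ge c_0T/2\}$:
$$\mathbb E\sum_t\ell_\epsilon(x_t)+\mathbb E'\sum_t\ell'_\epsilon(x_t)\ge\frac{c_0T}{4}e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$
Consistency then implies $\liminf_T\mathrm{KL}(\mathbb P,\mathbb P')/\log T\ge1$. By the chain rule,
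$$\frac{\mathrm{KL}(\mathbb P,\mathbb P')}{\log T}=\frac12\Big[(v^*-\langle\theta,x\rangle+\chi)^2+\sum_i(\langle a^i,x\rangle-\alpha^i)_+^2\Big]h^\top Q_Th.$$
Let $T\to\infty$ along the subsequence, then let $\chi\to0$, and rescale $h$. This shows that $Q$ satisfies (3).

Since $\mathcal K$ spans $\mathbb R^d$, (3) makes $Q$ positive definite on $F^\perp$. So for each $\lambda>1$, eventually $\lambda Q_T\succeq Q$. By Carathéodory's theorem, some design has the same second moment and cost as $\lambda\mu_T$, and this design is admissible. Hence $\lambda\int\ell_\epsilon\,d\mu_T\ge c_\epsilon$ eventually along the subsequence. Letting $\lambda\downarrow1$ completes the proof. ∎
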